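\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Prob}{\mathrm{P}}
\newcommand{\vt}{\vartheta}
\newcommand{\An}{\overline{A}}
\newcommand{\toD}{\xrightarrow{\ \mathcal{D}\ }}
\newcommand{\toP}{\xrightarrow{\ p\ }}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vect}{vec}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}
\numberwithin{theorem}{subsection}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\begin{document}
\title{Likelihood asymptotics for the Graph Ornstein-Uhlenbeck process without ergodic theory}
\author{Claude}
\date{Autonomous unpublished manuscript}
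\maketitle

\begin{abstract}
We study drift estimation for a continuously observed Graph Ornstein-Uhlenbeck (GrOU) process driven by a square-integrable L\'evy process. Courgeau and Veraart showed that the maximum likelihood estimator (MLE) exists uniquely and is consistent, asymptotically normal and efficient. We give a short proof by elementary It\^o calculus. It rests on writing the integrated square of the process as an exponential moving average of the quadratic variation of the noise, plus a deterministic term and a small remainder. This replaces the ergodic theory and also applies under local alternatives, so that normality and efficiency are proved together. A single argument covers both GrOU parametrisations, without an exponential moment condition. Finally, the oracle properties of the Adaptive Lasso follow from its first-order conditions.
\end{abstract}

\noindent{\bf Keywords:} Ornstein-Uhlenbeck processes, network time series, L\'evy noise, maximum likelihood, local asymptotic normality, Lyapunov equation, adaptive Lasso.

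\section{Introduction}

L\'evy-driven Ornstein-Uhlenbeck (OU) processes describe quantities which revert to a mean and may jump, such as financial volatility \citep{BNS}. When many such quantities interact, a graph can specify which of them influence one another. Network autoregressions \citep{Zhu} do this in discrete time. Their continuous-time counterpart is the \emph{Graph Ornstein-Uhlenbeck (GrOU)} process of \citet{CV}, hereafter CV, in which a node responds to its own value (the \emph{momentum} effect) and to those of its neighbours (the \emph{network} effect).

The main result of CV is that the maximum likelihood estimator (MLE) of these effects exists uniquely, satisfies a central limit theorem (CLT) and is efficient in the sense of H\'ajek and Le Cam. It is stated in their Theorems 3.3.4 \& 4.1.3 for graph-wide effects and in their Theorems 3.4.4 \& 4.2.3 for node-level effects. Their proof combines the ergodic theory of jump diffusions \citep{Masuda} with several limit theorems for exponential families and martingales from \citet{KS}. The scalar and Brownian cases were treated earlier by \citet{Mai} and \citet{BL}, respectively.

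Consistency and normality have since been extended to stationary continuous-time autoregressions of higher order \citep{LPV,ChV}, with ergodicity supplied by \citet[Prop.\ 3.34]{MS}. The shortest existing route that we know has four steps. One shows that the process is ergodic, applies an ergodic theorem to the observed information and invokes a martingale CLT; see \citet[Section 2.2]{CMP} for the Brownian case. Efficiency then needs the limit law under local alternatives, which is obtained by contiguity \citep{LCY}.

This article replaces these steps by two short calculations. First, It\^o's product rule is read as a linear differential equation for the integrated square of the centred process. Solving it expresses the observed information through the quadratic variation of the noise, which has i.i.d.\ increments. Second, one bounded martingale gives the limiting characteristic function of the score. The noise does not depend on the parameter, so both calculations allow the parameter to move with the time horizon, and efficiency requires no further step. The tools are It\^o's formula and isometry, Doob's inequality, the i.i.d.\ strong law and the basic facts of weak convergence. As in CV, the Girsanov formula for the likelihood is the starting point. None of their lemmas is used.

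The conclusions are also somewhat stronger. Consistency holds almost surely, the information is invertible at every positive horizon, and neither exponential moments nor diagonal dominance are assumed.

The devices themselves have precedents. Applying It\^o's formula to the square of a scalar OU process is classical; see \citet[Eq.\ (4.3)]{GPR} for a case with jumps, where the terminal value is shown to be negligible in probability. We keep that term as the derivative in the differential equation and never have to estimate it. Discrete-time relatives of this calculation are familiar for stable autoregressions \citep{AT,LW}. Stopping a martingale according to its quadratic variation is the textbook way to prove a CLT for stochastic integrals \citep[see][Chapter 1]{Kut}; we write out the few lines needed here.

Section \ref{sec:model} sets up the model. Section \ref{sec:lik} states the moving-average formula and constructs the MLE. The main theorem is given in Section \ref{sec:asy}, and Section \ref{sec:lasso} deduces the Adaptive Lasso theorem of CV, with a corrected limiting covariance. The two calculations are carried out in Appendices \ref{app:average} and \ref{app:main}.

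\section{The Graph Ornstein-Uhlenbeck model}
\label{sec:model}
In this section, we place the two GrOU parametrisations in one linear model.

\subsection{Notations}
We work on a filtered probability space $(\Omega,\mathcal F,(\mathcal F_t),\Prob)$ satisfying the usual conditions. The symbol $\|\cdot\|$ stands for the Euclidean norm of a vector and the operator norm of a matrix, $\otimes$ for the Kronecker product and $\vect$ for the stacking of columns. The quadratic covariation matrix of a process $X$ is $[X]$, and $\langle x,y\rangle_\Sigma:=x^\top\Sigma^{-1}y$. A matrix is \emph{stable} if its eigenvalues have positive real parts. Positive definite matrices are always symmetric.

\subsection{The L\'evy-driven equation}
Let $L$ be a two-sided $d$-dimensional $(\mathcal F_t)$-L\'evy process with known triplet $(b,\Sigma,\nu)$. For a stable matrix $Q$, we observe the solution of
\begin{equation}
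\label{eq:sde}
dY_t=-QY_t\,dt+dL_t,\qquad t\ge0.
\end{equation}

\begin{assumption}
\label{ass:noise}
The matrix $\Sigma$ is positive definite and $\E\|L_1\|^2<\infty$.
\end{assumption}

\begin{remark}
CV assume instead that $Y$ has finite second moments, which implies our moment condition. For stationary $Y$, this is clear from $L_1=Y_1-Y_0+Q\int_0^1Y_s\,ds$. In general, $Y_1-e^{-Q}Y_0$ is infinitely divisible with L\'evy measure $\int_0^1\nu(e^{sQ}\,\cdot)\,ds$, and such a law has a second moment if and only if its L\'evy measure does \citep[Cor.\ 25.8]{Sato}.
\end{remark}

We write $L=W+J$, where $W$ is a Brownian motion with covariance $\Sigma$ and the independent process $J$ collects the drift and the jumps. We also set
\[
m:=\E L_1,\qquad Z_t:=L_t-mt,\qquad C:=\mathrm{Cov}(L_1)=\Sigma+\int zz^\top\nu(dz).
\]
The process $[L]_t=t\Sigma+\sum_{0<s\le t}(L_s-L_{s-})(L_s-L_{s-})^\top$ increases in the positive semidefinite order, and its unit-time increments are i.i.d.\ with mean $C$. The strong law along the integers and monotonicity give
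\begin{equation}
\label{eq:slln}
t^{-1}[L]_t\longrightarrow C\quad\text{a.s., as }t\to\infty.
\end{equation}

\subsection{The OU process on a graph}
\begin{assumption}
\label{ass:linear}
We have $Q=Q(\vt):=\sum_{k=1}^p\vt_kB_k$ for known, linearly independent $d\times d$ matrices $B_1,\dots,B_p$, and $\vt$ lies in the open set $\Theta:=\{\vt\in\R^p:Q(\vt)\text{ is stable}\}$.
\end{assumption}

\paragraph{The $\theta$-GrOU process}
Let $A=(a_{ij})$ be an adjacency matrix with zero diagonal, and obtain $\An$ by dividing its $i$-th row by $1\vee\sum_ja_{ij}$. Take $(B_1,B_2)=(\An,I_d)$ and write $\theta$ for $\vt$. These matrices are independent as soon as the graph has an edge; without an edge, $\theta_1$ does not enter the model. By Ger\v{s}gorin's theorem, $\Theta$ contains the region $\theta_2>|\theta_1|$ used by CV.

\paragraph{The $\psi$-GrOU process}
Take the $d^2$ elementary matrices, so that the parameter is $\psi=\vect(Q)$. This is the model for which CV write their node-level likelihood (their Proposition 3.4.2). They impose the graph afterwards, through multiplication by $D_A:=\diag(\vect(I_d+\An))$.

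\subsection{Stationary and non-stationary solutions}
Let $\mu:=Q^{-1}m$. The stationary law of \eqref{eq:sde} is that of $Y_\infty:=\int_{-\infty}^0e^{sQ}dL_s=\mu+\int_{-\infty}^0e^{sQ}dZ_s$. By the It\^o isometry,
\begin{equation}
\label{eq:Kinf}
K_\infty:=\E(Y_\infty Y_\infty^\top)=\mu\mu^\top+\int_0^\infty e^{-sQ}Ce^{-sQ^\top}ds,
\end{equation}
which is positive definite because $C$ is.

\begin{assumption}
\label{ass:start}
Either $Y_0=Y_\infty$ (the stationary start), or $Y_0$ is a square-integrable, $\mathcal F_0$-measurable variable which does not depend on $\vt$.
\end{assumption}

Assumptions \ref{ass:noise}--\ref{ass:start} are in force from now on, and all solutions are driven by the same $L$. A limit \emph{along $\vt_t\to\vt$}, for deterministic $\vt_t\in\Theta$, means that each quantity with horizon $t$ is computed from the solution with parameter $\vt_t$, and that $t\to\infty$.

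Fix $\vt\in\Theta$ and choose $s_0>0$ with $\|e^{-s_0Q(\vt)}\|<1/2$. This inequality persists on a compact neighbourhood $\mathcal U\subset\Theta$ of $\vt$. Hence there is $\alpha>0$ such that, for all parameters in $\mathcal U$ and all $s\ge0$,
\begin{equation}
\label{eq:bounds}
\|e^{-sQ}\|\le ce^{-\alpha s},\qquad\|\mu\|\le c,\qquad\E\|Y_s\|^2\le c.
\end{equation}
The last bound is the It\^o isometry applied to $Y_s-\mu=e^{-sQ}(Y_0-\mu)+\int_0^se^{-(s-r)Q}dZ_r$. Throughout, $c$ denotes a constant, possibly changing between occurrences, which depends neither on time nor on the parameter in $\mathcal U$.

\section{Likelihood and estimators}
\label{sec:lik}
The observed information is a linear function of $K_t:=\int_0^tY_sY_s^\top ds$. We describe this matrix first, and then turn to the likelihood.

\subsection{A moving-average formula}
\begin{definition}
A process $\xi$, which may depend on the parameter, is \emph{negligible} if $\E\sup_{0\le s\le t}\|\xi_s\|\le c\sqrt t$ for all $t\ge1$ and all parameters in $\mathcal U$.
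\end{definition}

By Doob's inequality, a martingale with $\E\|\xi_t\|^2\le ct$ is negligible. If $\xi$ is negligible, then $\xi_t/t\toP0$ along any $\vt_t\to\vt$. For a fixed parameter, $\xi_t/t\to0$ almost surely, because $\sum_{n\ge0}2^{-n}\sup_{0\le s\le2^n}\|\xi_s\|$ has finite mean.

\begin{proposition}
\label{prop:average}
There is a negligible process $R$ such that
\begin{equation}
\label{eq:average}
K_t=t\mu\mu^\top+\int_0^te^{-sQ}\,[L]_{t-s}\,e^{-sQ^\top}ds+R_t,\qquad t\ge0.
\end{equation}
Consequently, $t^{-1}K_t\to K_\infty$ almost surely at $\vt$, and in probability along any $\vt_t\to\vt$.
\end{proposition}
\begin{proof}
See Appendix \ref{app:average}.
\end{proof}

\subsection{The likelihood function}
Since $Y$ and $L$ have the same jumps, $J$ is observable, and so is
\begin{equation}
\label{eq:Yc}
Y^c_t:=Y_t-Y_0-J_t=W_t-\int_0^tQY_s\,ds.
\end{equation}
Define $H_t\in\R^p$ and its quadratic covariation by
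\begin{equation}
\label{eq:H}
H_t^{k}:=-\int_0^t\langle B_kY_{s-},dY^c_s\rangle_\Sigma,\qquad
[H]_t^{kl}=\int_0^t\langle B_kY_s,B_lY_s\rangle_\Sigma\,ds=\tr(B_k^\top\Sigma^{-1}B_lK_t).
\end{equation}
We recall the Girsanov formula (\citealp[Th.\ 2.1]{Sor}; \citealp[Prop.\ 3.1]{LPV}). Under Assumption \ref{ass:noise} and given $Y_0$, the law of $(Y_s)_{0\le s\le t}$ with matrix $Q(x)$ is equivalent to the law with matrix $0$, and the logarithm of its density is
\begin{equation}
\label{eq:lik}
\ell_t(x)=x^\top H_t-\tfrac12x^\top[H]_tx,\qquad x\in\R^p.
\end{equation}
This is the log-likelihood used by CV. Replacing $K_t$ by $K_\infty$ in \eqref{eq:H} defines the matrix
\[
G_\infty^{kl}:=\tr(B_k^\top\Sigma^{-1}B_lK_\infty)=\E\langle B_kY_\infty,B_lY_\infty\rangle_\Sigma.
\]

\subsection{Existence and uniqueness}
\begin{theorem}[MLE with continuous-time observations]
\label{th:exist}
The matrix $G_\infty$ is positive definite. Almost surely, for every $t>0$, the matrix $[H]_t$ is positive definite and $\ell_t$ has the unique maximiser
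\[
\widehat\vt_t=[H]_t^{-1}H_t.
\]
\end{theorem}
\begin{proof}
Outside one null set, for every rational $r>0$, the matrix $[Y]_r=[L]_r$ is the limit of the sums of outer products of increments of $Y$ along some sequence of partitions of $[0,r]$. Suppose there that $v^\top K_tv=0$. By right-continuity, $v^\top Y$ vanishes on $[0,t)$. For rational $r\in(0,t)$, we get $0=v^\top[L]_rv\ge r\,v^\top\Sigma v$, so $v=0$. Thus $K_t$ is positive definite.

For $x\ne0$ we have $Q(x)\ne0$, and hence $x^\top[H]_tx=\tr(Q(x)^\top\Sigma^{-1}Q(x)K_t)>0$. The same applies to $G_\infty$. The quadratic \eqref{eq:lik} is therefore strictly concave, and its gradient vanishes at $\widehat\vt_t$.
\end{proof}

\section{Asymptotic theory for the MLEs}
\label{sec:asy}
The model is \emph{locally asymptotically normal} (LAN) at $\vt$, with positive definite information $G$, if there are statistics $\Delta_t\toD\mathcal N(0,G)$ under $\vt$ such that, for every $h\in\R^p$, the log-likelihood ratio of $\vt+h/\sqrt t$ to $\vt$ equals $h^\top\Delta_t-\frac12h^\top Gh+o_p(1)$. An estimator $T_t$ is \emph{regular} if, along $\vt_t=\vt+h/\sqrt t$, the law of $\sqrt t(T_t-\vt_t)$ has a limit which does not depend on $h$. In a LAN model, every such limit is the convolution of $\mathcal N(0,G^{-1})$ with another law \citep{Hajek}. Accordingly, an estimator is \emph{efficient} in the sense of H\'ajek and Le Cam if it is regular with limit $\mathcal N(0,G^{-1})$.

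\subsection{Asymptotics for a linear parametrisation}
\begin{theorem}[Consistency, normality and efficiency]
\label{th:main}
Under Assumptions \ref{ass:noise}--\ref{ass:start}, the following hold at every $\vt\in\Theta$.
\begin{enumerate}
\item We have $\widehat\vt_t\to\vt$ almost surely as $t\to\infty$.
\item Along any $\vt_t\to\vt$, and in particular for $\vt_t\equiv\vt$,
\[
[H]_t^{1/2}(\widehat\vt_t-\vt_t)\toD\mathcal N(0,I_p)\qquad\text{and}\qquad\sqrt t\,(\widehat\vt_t-\vt_t)\toD\mathcal N(0,G_\infty^{-1}).
\]
\item The model is LAN at $\vt$ with information $G_\infty$, and $\widehat\vt_t$ is efficient.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix \ref{app:main}.
\end{proof}

\begin{remark}
CV describe $[H]_t^{-1}H_t$ as the MLE on a compact set. It is the unique maximiser on that set whenever it belongs to it. If $\vt$ is an interior point, this happens almost surely for all large $t$ by part 1, and with probability tending to one along $\vt_t\to\vt$ by part 2. The theorem then holds for the constrained maximiser as well.
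\end{remark}

\begin{remark}
\label{rem:initial}
As in CV, the likelihood \eqref{eq:lik} is conditional on $Y_0$. For the stationary start, part 3 remains true if the density of $Y_0$ is included in the likelihood ratio; see Appendix \ref{app:initial}.
\end{remark}

\subsection{Asymptotics for $\theta$-GrOU and $\psi$-GrOU}
The CLTs of CV are now special cases.
\begin{corollary}
Both GrOU models are LAN, and their MLEs are strongly consistent and efficient. For the $\theta$-GrOU process, $[H]_t^{1/2}(\widehat\theta_t-\theta)\toD\mathcal N(0,I_2)$ and $\sqrt t(\widehat\theta_t-\theta)\toD\mathcal N(0,G_\infty^{-1})$, where
\[
G_\infty=\begin{pmatrix}
\E\langle\An Y_\infty,\An Y_\infty\rangle_\Sigma&\E\langle\An Y_\infty,Y_\infty\rangle_\Sigma\\
\E\langle\An Y_\infty,Y_\infty\rangle_\Sigma&\E\langle Y_\infty,Y_\infty\rangle_\Sigma
\end{pmatrix}.
\]
For the $\psi$-GrOU process,
\[
\sqrt t(\widehat\psi_t-\psi)\toD\mathcal N(0,K_\infty^{-1}\otimes\Sigma),\qquad
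\sqrt t\,D_A(\widehat\psi_t-\psi)\toD\mathcal N\big(0,D_A(K_\infty^{-1}\otimes\Sigma)D_A\big).
\]
\end{corollary}
\begin{proof}
Apply Theorem \ref{th:main}. In the second model, $G_\infty=K_\infty\otimes\Sigma^{-1}$, because every $d\times d$ matrix $B$ satisfies $\tr(B^\top\Sigma^{-1}BK_\infty)=\vect(B)^\top(K_\infty\otimes\Sigma^{-1})\vect(B)$.
\end{proof}

\begin{remark}
Theorem 4.2.3 of CV evaluates $K_\infty$ as $\int_0^\infty e^{-sQ}\Sigma e^{-sQ^\top}ds$. That value holds for centred Brownian noise. With jumps or a non-zero mean, it must be replaced by \eqref{eq:Kinf}.
\end{remark}

\section{Asymptotic theory of the Adaptive Lasso}
\label{sec:lasso}
An unknown graph can be estimated by penalising the $\psi$-GrOU likelihood. The method is due to \citet{Zou}. It was applied to Brownian OU processes by \citet{GM} and to L\'evy noise in Theorem 5.3.1 of CV. Their proofs pass to the limit in the penalised objective to obtain normality, and use the first-order conditions for variable selection. Here those conditions give both properties.

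\subsection{Definition}
For $\gamma>0$ and $\lambda_t>0$, let $\widetilde\vt_t$ be the maximiser of
\begin{equation}
\label{eq:lasso}
x\longmapsto t^{-1}\ell_t(x)-\lambda_t\sum_{k=1}^p|\widehat\vt_{t,k}|^{-\gamma}|x_k|.
\end{equation}
An infinite weight forces $x_k=0$, with the convention $\infty\cdot0=0$. The maximiser exists and is unique because $[H]_t$ is positive definite. The factor $t^{-1}$ is absent from the displayed definition in CV, but it is the normalisation adopted in their proof.

\subsection{Asymptotic properties}
\begin{theorem}[Oracle properties]
\label{th:lasso}
Let $\mathcal I:=\supp(\vt)=\{k:\vt_k\ne0\}$. Suppose that $\lambda_tt^{1/2}\to0$ and $\lambda_tt^{(1+\gamma)/2}\to\infty$. Then, as $t\to\infty$,
\[
\Prob\big(\supp(\widetilde\vt_t)=\mathcal I\big)\to1\qquad\text{and}\qquad
\sqrt t\,(\widetilde\vt_t-\vt)_{\mathcal I}\toD\mathcal N\Big(0,\big((G_\infty)_{\mathcal I\mathcal I}\big)^{-1}\Big).
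\]
\end{theorem}
\begin{proof}
See Appendix \ref{app:lasso}.
\end{proof}

\begin{remark}
CV obtain the covariance $(G_\infty^{-1})_{\mathcal I\mathcal I}$, with $G_\infty=K_\infty\otimes\Sigma^{-1}$. The restriction to $\mathcal I$ must come before the inversion, as it does for the MLE with known support. By the Schur complement formula, the two matrices agree exactly when $(G_\infty)_{\mathcal I\mathcal I^c}=0$.
\end{remark}

\section{Conclusion}
We have derived the likelihood asymptotics of the GrOU process from Equation \eqref{eq:average}, which transfers the ordinary strong law from the noise to the observed information. Since it does so for all nearby parameters at once, the calculation which gives normality also gives efficiency. The argument relies on the linear drift and on a constant Brownian covariance. We have not treated the stochastic volatility extension in Section 6 of CV, nor noise with infinite variance, where mixed normal limits appear \citep{GPR}.

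\appendix
\section{Proofs}

\subsection{Proof of Proposition \ref{prop:average}}
\label{app:average}
\begin{proof}
The process $X:=Y-\mu$ satisfies $dX_t=-QX_t\,dt+dZ_t$ and $[X]=[L]$. Put
\[
S_t:=\int_0^tX_s\,ds,\qquad V_t:=\int_0^tX_sX_s^\top ds,\qquad N_t:=\int_0^tX_{s-}\,dZ_s^\top.
\]
The equation for $X$ and It\^o's product rule read
\begin{align*}
X_t+QS_t&=X_0+Z_t,\\
X_tX_t^\top+QV_t+V_tQ^\top&=[L]_t+F_t,\qquad\text{where }F_t:=X_0X_0^\top+N_t+N_t^\top.
\end{align*}
The paths of $S$ and $V$ are absolutely continuous and start at zero, with derivatives $X_t$ and $X_tX_t^\top$. The two identities are thus linear differential equations for $S$ and $V$, and variation of constants gives
\[
S_t=\int_0^te^{-sQ}(X_0+Z_{t-s})\,ds,\qquad
V_t=\int_0^te^{-sQ}\big([L]_{t-s}+F_{t-s}\big)e^{-sQ^\top}ds.
\]
Since $K_t=t\mu\mu^\top+V_t+S_t\mu^\top+\mu S_t^\top$, Equation \eqref{eq:average} holds with
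\[
R_t:=\int_0^te^{-sQ}F_{t-s}e^{-sQ^\top}ds+S_t\mu^\top+\mu S_t^\top.
\]
By \eqref{eq:bounds},
\[
\|R_t\|\le c\sup_{0\le s\le t}\big(1+\|X_0\|^2+\|Z_s\|+\|N_s\|\big).
\]
The martingales $Z$ and $N$ have second moments at most $ct$, by the It\^o isometry and \eqref{eq:bounds}. They are therefore negligible, and so is $R$.

Now divide \eqref{eq:average} by $t$, along $\vt_t\to\vt$. On the event where \eqref{eq:slln} holds, $t^{-1}[L]_{t-s}\to C$ for each $s$. Moreover, for $t\ge1$ and $0\le s\le t$,
\[
t^{-1}\big\|e^{-sQ}[L]_{t-s}e^{-sQ^\top}\big\|\le ce^{-2\alpha s}\sup_{r\ge1}r^{-1}\|[L]_r\|,
\]
and the supremum is finite. As $Q$ and $\mu$ are continuous in the parameter, dominated convergence and \eqref{eq:Kinf} give $t^{-1}(K_t-R_t)\to K_\infty$ almost surely. Both limits in the proposition follow because $R$ is negligible.
\end{proof}

\subsection{Proof of Theorem \ref{th:main}}
\label{app:main}
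\begin{proof}
Let $M_t^k:=-\int_0^t\langle B_kY_{s-},dW_s\rangle_\Sigma$. Then $M$ is a continuous martingale with $[M]=[H]$, and it is negligible by \eqref{eq:bounds}. Put $\Delta_t:=M_t/\sqrt t$ and $G_t:=[H]_t/t$. At the parameter $\vt_t$, Equations \eqref{eq:Yc} and \eqref{eq:H} give $H_t=[H]_t\vt_t+M_t$. Hence
\begin{equation}
\label{eq:exact}
\sqrt t\,(\widehat\vt_t-\vt_t)=G_t^{-1}\Delta_t,\qquad
\ell_t(\vt_t+h/\sqrt t)-\ell_t(\vt_t)=h^\top\Delta_t-\tfrac12h^\top G_th.
\end{equation}
By Proposition \ref{prop:average} and \eqref{eq:H}, $G_t\to G_\infty$ almost surely at $\vt$, and in probability along $\vt_t\to\vt$.

\emph{Part 1.} At $\vt$, we have $\widehat\vt_t-\vt=G_t^{-1}M_t/t\to0$ almost surely.

\emph{Part 2.} Fix $u\in\R^p$ and let $\sigma^2:=u^\top G_\infty u$. For each horizon $t$, working at the parameter $\vt_t$, set
\[
U_s:=u^\top M_s/\sqrt t,\qquad\tau:=t\wedge\inf\{s\ge0:[U]_s\ge\sigma^2+1\}.
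\]
By It\^o's formula, $\exp(iU+\frac12[U])$ is a local martingale. Up to time $\tau$ its modulus is at most $e^{(\sigma^2+1)/2}$, so $\E\exp(iU_\tau+\frac12[U]_\tau)=1$. Since $[U]_t=u^\top G_tu\toP\sigma^2$, we have $\Prob(\tau=t)\to1$. The difference
\[
\exp\big(iU_\tau+\tfrac12[U]_\tau\big)-\exp\big(iu^\top\Delta_t+\tfrac12\sigma^2\big)
\]
is thus uniformly bounded and tends to zero in probability. Taking expectations gives $\E e^{iu^\top\Delta_t}\to e^{-\sigma^2/2}$. As $u$ is arbitrary, $\Delta_t\toD\mathcal N(0,G_\infty)$. The two quantities in part 2 equal $G_t^{-1/2}\Delta_t$ and $G_t^{-1}\Delta_t$, and Slutsky's lemma gives their limits.

\emph{Part 3.} For $\vt_t\equiv\vt$, the second identity in \eqref{eq:exact} and the limits of $\Delta_t$ and $G_t$ are the LAN property. For $\vt_t=\vt+h/\sqrt t$, part 2 states that $\widehat\vt_t$ is regular with limit $\mathcal N(0,G_\infty^{-1})$, which is efficiency.
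\end{proof}

\subsection{Proof of Remark \ref{rem:initial}}
\label{app:initial}
\begin{proof}
The variable $Y_\infty$ is the independent sum of $\int_{-\infty}^0e^{sQ}dW_s$ and $\eta_\vt:=\int_{-\infty}^0e^{sQ}dJ_s$. The first has a non-degenerate Gaussian density $\varphi_\vt$. By \eqref{eq:bounds} and dominated convergence, its covariance is continuous in $\vt$, and $\vt\mapsto\eta_\vt$ is continuous in $L^2$. By bounded convergence, the stationary density $f_\vt(y)=\E\varphi_\vt(y-\eta_\vt)>0$ is continuous in $\vt$ for every $y$. The additional term $\log\{f_{\vt+h/\sqrt t}(Y_0)/f_\vt(Y_0)\}$ in the log-likelihood ratio therefore tends to zero, and the LAN expansion is unchanged.
\end{proof}

\subsection{Proof of Theorem \ref{th:lasso}}
\label{app:lasso}
\begin{proof}
By \eqref{eq:lasso} and \eqref{eq:exact}, the vector $\widetilde h:=\sqrt t(\widetilde\vt_t-\vt)$ maximises
\[
h\longmapsto h^\top\Delta_t-\tfrac12h^\top G_th-\sum_{k=1}^pw_k\big|\sqrt t\,\vt_k+h_k\big|,\qquad w_k:=\lambda_t\sqrt t\,|\widehat\vt_{t,k}|^{-\gamma}.
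\]
Theorem \ref{th:main} gives $w_k\toP0$ for $k\in\mathcal I$, and $w_k=\lambda_tt^{(1+\gamma)/2}|\sqrt t\,\widehat\vt_{t,k}|^{-\gamma}\toP\infty$ for $k\notin\mathcal I$. We may work on the event that $w_k<\infty$ for all $k\in\mathcal I$. Comparing the objective at $\widetilde h$ and at $0$ yields
\[
\tfrac12\widetilde h^\top G_t\widetilde h\le\|\widetilde h\|\Big(\|\Delta_t\|+\sum_{k\in\mathcal I}w_k\Big).
\]
Hence $\widetilde h$ is bounded in probability, and so is $g:=\Delta_t-G_t\widetilde h$.

Optimality in the $k$-th coordinate gives $|g_k|=w_k$ whenever $\widetilde\vt_{t,k}\ne0$. For $k\notin\mathcal I$, the probability of this equality tends to zero. For $k\in\mathcal I$, we have $\widetilde\vt_{t,k}=\vt_k+\widetilde h_k/\sqrt t\toP\vt_k\ne0$. This proves the first claim, and it also shows that $g_{\mathcal I}\toP0$. On the event $\supp(\widetilde\vt_t)=\mathcal I$, we have $\widetilde h_{\mathcal I^c}=0$, so
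\[
\widetilde h_{\mathcal I}=\big((G_t)_{\mathcal I\mathcal I}\big)^{-1}(\Delta_t-g)_{\mathcal I}.
\]
The second claim follows from Slutsky's lemma.
\end{proof}

\end{document}
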